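# Universality of Martingale Priors Without Martingale Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt and Ghahramani showed that in every completely exchangeable hierarchical model with Polish data space, the law of a datum is a function of the limit of a bounded martingale along its path. Their proof rests on Lévy's zero-one law. We prove the same theorem with no convergence theorem for martingales, by constructing a martingale whose coordinates each stop changing at a fixed depth. Beyond integration, the only tool is Dynkin's π-λ lemma. The limit exists on every path for every value of the parameters, and a single real coordinate suffices.

## 1 Introduction

A hierarchical model explains data by parameters arranged in a tree. If the depth of the tree is not to be fixed in advance, one can assign each datum an infinite path, as the nested Chinese restaurant process does (Blei et al., 2010). The likelihood must then combine infinitely many parameters. Steinhardt and Ghahramani (2012) proposed to combine them through the limit of a martingale along the path. Their main result (their Theorem 2.3) is that this proposal is *universal*: every completely exchangeable model has this form.

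Their proof, the only one we know of, follows the *predictive* distribution of a datum down the tree. It selects countably many sets that determine a distribution on the data space, and records the conditional probabilities of these sets at each node. These probabilities form a martingale, and Lévy's zero-one law shows that they converge to the likelihood. The martingale is natural, but the appeal to Lévy's law cannot be removed from this approach. As we explain in Section 3, the convergence it needs contains that law as a special case.

Our contribution is a different martingale, for which convergence is immediate. In place of events about the datum, we follow events about *finitely many parameters* on its path. Such an event is decided at a known depth, after which its conditional probability stays at 0 or 1. Countably many of these events determine the likelihood, and the theorem follows.

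The ingredients are classical, and we claim only their use in this proof. We keep two devices of Steinhardt and Ghahramani: storing the ancestral parameters at each node, and testing distributions on countably many sets. Coding a point by a sequence of indicators goes back to Szpilrajn (1938) and Mackey (1957). Factoring a measurable map through such a code is the Doob–Dynkin lemma, in the form given by Preston (2008, Proposition 2.5) and Taraldsen (2018, Lemma 2); we prove the case we need. Describing a process by conditional laws of its own trajectory is the idea of the prediction process (Knight, 1975; Beiglböck et al., 2023).

Section 2 states and proves the theorem. Section 3 compares the two martingales and reduces ours to one dimension. Appendix A shows how to define the likelihood also at points that never occur as limits.

## 2 The Model and Its Representation

We begin with notation. For a node $v$ of the infinite rooted tree, $p(v)$ is its parent, and the root has depth 0. A datum $X$ takes values in a space $\mathbb{X}$ and has a path $v_0(X), v_1(X), \ldots$ starting at the root. A *kernel* $K$ assigns to each point $y$ a probability measure $K(y)$, whose value $K(y,S)$ on each measurable set $S$ is measurable in $y$. A subset $Z$ of a measurable space carries the σ-algebra of sets $C \cap Z$ with $C$ measurable.

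### 2.1 Completely Exchangeable Models

Each node $v$ has a parameter $\psi_v$ in an arbitrary measurable space $\Psi$. Let

$$\Theta = \bigsqcup_{n \ge 1} \Psi^n, \qquad \Omega = \Psi \times \Psi \times \cdots$$

be the spaces of finite and infinite parameter sequences, with the disjoint union and product σ-algebras. We write $\theta\psi$ for $\theta$ with $\psi$ appended, and $\omega|_n$ for the first $n$ entries of a sequence $\omega$. The *history* $\theta_v \in \Theta$ lists the parameters from the root to $v$ inclusive, and $\omega(X) \in \Omega$ lists those on the path of $X$.

A model is **completely exchangeable** if each parameter is generated from its ancestors by a rule that does not depend on the node, and the law of a datum depends only on the parameters along its path. Formally, there are kernels $Q$ from $\Theta$ to $\Psi$ and $L$ from $\Omega$ to $\mathbb{X}$ such that:

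1. Given the parameters at depths up to $n$, those at depth $n+1$ are independent, with $\psi_v \sim Q(\theta_{p(v)})$.
2. $X \mid \{v_n(X), \psi_{v_n(X)}\}_{n=0}^\infty \sim L(\omega(X))$.

We assume nothing about how the paths are chosen.

### 2.2 Universality

**Theorem 2.1** (Steinhardt and Ghahramani, 2012). *Every completely exchangeable model with Polish data space $\mathbb{X}$ admits latent parameters $\theta_v \in \Theta$, a measurable function $f : \Theta \to [0,1]^{\mathbb{N}}$, and kernels $G$ and $H$ such that*

*(i) $\theta_v \mid \theta_{p(v)} \sim G(\theta_{p(v)})$;*

*(ii) $\mathbb{E}[f(\theta_v) \mid \theta_{p(v)}] = f(\theta_{p(v)})$;*

*(iii) $X \mid \{v_n(X), \theta_{v_n(X)}\}_{n=0}^\infty \sim H\left(\lim_{n\to\infty} f(\theta_{v_n(X)})\right)$.*

The original statement prints $G(\theta_v)$ in (i), where $G(\theta_{p(v)})$ is meant. As in the original proof, $H$ will be defined on a subset of $[0,1]^{\mathbb{N}}$ in which the limit lies. Proposition A.1 extends it to the whole cube.

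Call $A \subseteq \Omega$ a *cylinder of length $d$* if $A = \{\omega : \omega|_d \in B\}$ for some measurable $B \subseteq \Psi^d$. The proof uses two facts about cylinders. The first is that countably many of them determine the likelihood.

**Lemma 2.2.** *There are cylinders $A_1, A_2, \ldots$ such that, with $e(\omega) = (\mathbf{1}_{A_k}(\omega))_{k \ge 1}$, the formula $H(e(\omega)) = L(\omega)$ defines a kernel $H$ from $e(\Omega)$ to $\mathbb{X}$.*

*Proof.* Every measurable subset of $\Omega$ belongs to a σ-algebra generated by countably many cylinders, because the subsets with this property form a σ-algebra containing all cylinders. Fix a countable base $\mathcal{U}$ of $\mathbb{X}$ closed under finite intersections. We can then choose cylinders $A_1, A_2, \ldots$ so that $\mathcal{F} = \sigma(A_1, A_2, \ldots)$ contains the countably many sets

$$\{\omega : L(\omega,U) > q\}, \qquad U \in \mathcal{U},\ q \in \mathbb{Q}.$$

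The Borel sets $S$ for which $L(\cdot,S)$ is $\mathcal{F}$-measurable form a λ-system containing $\mathcal{U}$. By the π-λ lemma, every Borel set is among them.

Now $\mathcal{F}$ is the σ-algebra generated by $e$. So for each Borel $S$ and real $t$ there is a Borel set $C \subseteq \{0,1\}^{\mathbb{N}}$ with

$$L(\omega,S) > t \iff e(\omega) \in C.$$

Hence $L(\omega)$ depends only on $e(\omega)$, and $H$ is well defined. It is a kernel because $\{z : H(z,S) > t\} = C \cap e(\Omega)$. □

The second fact is that the indicator of a cylinder is the final value of a martingale.

**Lemma 2.3.** *For each cylinder $A$ of length $d$, there is a measurable $f_A : \Theta \to [0,1]$ such that $f_A(\omega|_n) = \mathbf{1}_A(\omega)$ for all $\omega \in \Omega$ and $n \ge d$, and*

$$f_A(\theta) = \int f_A(\theta\psi)\, Q(\theta, d\psi) \qquad \text{for all } \theta \in \Theta. \tag{1}$$

*Proof.* Write $A = \{\omega : \omega|_d \in B\}$. For $\theta$ of length at least $d$, put $f_A(\theta) = \mathbf{1}_B(\theta|_d)$. Then (1) holds because the integrand is the constant $f_A(\theta)$. For $\theta$ of length $d-1, d-2, \ldots, 1$ in turn, take (1) as the definition. Integration against a kernel preserves measurability and the bounds 0 and 1. □

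*Proof of Theorem 2.1.* Let $\theta_v$ be the history at $v$, and let $G(\theta)$ be the law of $\theta\psi$ when $\psi \sim Q(\theta)$. This gives (i). Take $A_k$, $e$ and $H$ from Lemma 2.2, and set $f = (f_{A_k})_{k \ge 1}$. Then (ii) is equation (1).

Since $\theta_{v_n(X)} = \omega(X)|_{n+1}$, the $k$th coordinate of $f(\theta_{v_n(X)})$ equals $\mathbf{1}_{A_k}(\omega(X))$ once $n+1$ reaches the length of $A_k$. Therefore the limit exists, and

$$H\left(\lim_{n\to\infty} f(\theta_{v_n(X)})\right) = H(e(\omega(X))) = L(\omega(X)).$$

The histories on a path generate the same σ-algebra as the parameters on it, so this is (iii). □

No null set was discarded: the limit exists on all paths, for all parameter values. The proof also applies to any data space with a countably generated σ-algebra, since $\mathcal{U}$ only needs to be a countable generating family closed under finite intersections.

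## 3 Cylinder and Predictive Martingales

Two examples show how our construction differs from the predictive one. In both, the paths are independent of the parameters, and we write $\omega = (\omega_0, \omega_1, \ldots)$.

**Example 1:** Let $A \subseteq \Omega$ be any measurable set, and let $X = \mathbf{1}_A(\omega(X))$. The predictive probability of $X = 1$ at depth $n$ is $\mathbb{P}[\omega \in A \mid \omega_0, \ldots, \omega_n]$. The predictive construction needs this to converge almost surely to $\mathbf{1}_A(\omega)$, which is exactly Lévy's zero-one law for $A$. Every real-valued discrete-time process arises from some $Q$ and some law at the root. Thus any proof by the predictive construction must prove or cite Lévy's law for all such processes. Our proof needs that law only for cylinders, where it is trivial.

**Example 2:** In the hierarchical beta model, a child of a node with parameter $\psi$ has parameter distributed as $\mathrm{Beta}(c\psi, c(1-\psi))$. The datum is $\lim_k \omega_k$, which lies in $\{0,1\}$ almost surely (Steinhardt and Ghahramani, 2012, Example 1). The predictive martingale is $\omega_n$ itself, and it moves at every step. In our construction we may take $A_k = \{\omega : \omega_k > 1/2\}$ and let $H(z)$ be the point mass at $\limsup_k z_k$. The $k$th coordinate of $f$ is then constant from depth $k$ onward.

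Because our limits are sequences of zeros and ones, a single weighted sum retains all of their information. This strengthens the theorem.

**Proposition 3.1.** *Theorem 2.1 holds with $f$ replaced by a scalar function $g : \Theta \to [0,1]$. Moreover, on every path, $g(\theta_{v_n})$ is within $3^{-(n+1)}$ of its limit.*

*Proof.* Insert copies of $\Omega$, a cylinder of length 1, into the list of Lemma 2.2 so that each $A_k$ has length at most $k$. This does not change $\mathcal{F}$, so the lemma holds for the new list. Put

$$T(z) = \sum_{k \ge 1} 2 \cdot 3^{-k} z_k, \qquad g = T \circ f.$$

The series converges uniformly on $[0,1]^{\mathbb{N}}$, so $g$ satisfies (1). The vectors $f(\omega|_{n+1})$ and $e(\omega)$ agree in their first $n+1$ coordinates, whence

$$\left| g(\omega|_{n+1}) - T(e(\omega)) \right| \le \sum_{k > n+1} 2 \cdot 3^{-k} = 3^{-(n+1)}.$$

The restriction of $T$ to $\{0,1\}^{\mathbb{N}}$ is a homeomorphism onto the middle-thirds Cantor set. Composing $H$ with its inverse gives the kernel required in (iii). □

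The predictive martingale keeps one advantage, which is that its values can be read directly as predictions about the datum. Our $H$ depends on the model and is in general only measurable. In particular, the rate in Proposition 3.1 does not bound the error in the law of $X$ caused by truncating the tree.

## 4 Conclusion

The universality of martingale priors follows from two elementary facts: a likelihood depends on countably many cylinders, and the probability of a cylinder is computed by a finite backward recursion. Doob's convergence theorem is still the tool for showing that a martingale *chosen by the modeler* has a limit. It is not needed to show that every completely exchangeable model has a martingale representation.

## A Extending the Likelihood

The model never evaluates $H$ outside the set of limits. A kernel on all of $[0,1]^{\mathbb{N}}$, or on all of $[0,1]$ in Proposition 3.1, is nevertheless available. This is a case of Kuratowski's extension theorem (Kechris, 1995, Theorem 12.2), and we include the short proof.

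**Proposition A.1.** *Let $Z$ be any subset of a measurable space $Y$, and let $\mathbb{X}$ be a nonempty Polish space. Every kernel $H$ from $Z$ to $\mathbb{X}$ extends to a kernel from $Y$ to $\mathbb{X}$.*

*Proof.* The probability measures on $\mathbb{X}$ carry a complete separable metric $\rho$ whose Borel σ-algebra is generated by the maps $\mu \mapsto \mu(S)$ with $S$ Borel (Kechris, 1995, Theorems 17.23 and 17.24). Kernels to $\mathbb{X}$ are therefore the same as measurable maps into this metric space.

Let $\mu_1, \mu_2, \ldots$ be dense. For $m, j \ge 1$, choose a measurable $C_{m,j} \subseteq Y$ with

$$C_{m,j} \cap Z = \{z \in Z : \rho(H(z), \mu_j) < 1/m\}.$$

Put $H_m(y) = \mu_j$ for the least $j$ with $y \in C_{m,j}$, and $H_m(y) = \mu_1$ if there is none. Each $H_m$ is measurable, and $H_m \to H$ on $Z$. By the Cauchy criterion, the set of $y$ at which $H_m(y)$ converges is measurable. Define the extension to be the limit on that set and $\mu_1$ elsewhere. □
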